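\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ins}[1]{\textsf{#1}}
\newcommand{\ds}{d_{\mathrm{safe}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{The Price of Continuity in Collision-free Source Seeking for Unicycle Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far a unicycle robot must travel to find a source among unknown static obstacles when its controller may not switch. We construct a locally Lipschitz dynamic controller, with a fixed initial state, that uses only exact measurements of the field gradient and the obstacle distance. It is safe for obstacles of any shape. If the field has a locally Lipschitz gradient, compact superlevel sets and one critical point, the robot converges from every pose from which the source is safely reachable. Suppose further that the field is strongly concave with a Lipschitz gradient and known bounds, that the source is within distance $D$ and reachable with a known clearance $\rho$, and that $q\ge1$ discs of radius $\rho$ cover the boundary of the safe set. Then the total travel is $O(q(D+q\rho))$, with a constant that depends on the condition number of the field. If $\rho$ exceeds the safety margin and $D\ge4\rho$, no continuous controller has a smaller worst-case order, even when it is given the map. A switching controller needs only $O(D+q\rho)$.
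\end{abstract}

\section{Introduction}
A robot that searches for a gas leak or a radiation source knows neither where its goal is nor what stands in the way. Its controller must keep it clear of obstacles and bring it to the source using local measurements, and should do so with little travel. Continuity of the control law is often requested as well, since it avoids jumps in the commands. This paper asks what that request costs.

Li and Jayawardhana \cite{LJ} filter a gradient-ascent law for the unicycle through a quadratic program (QP) with a control barrier function (CBF) constraint \cite{Ames}. Their main result \cite[Theorem 3.3]{LJ} asserts that the control is locally Lipschitz (P1), that the safe set is forward invariant (P2), and that the robot converges to the source (P3). It gives no bound on travel or time. Moreover, P3 does not hold from every safe initial state, even with one circular obstacle (Remark~\ref{rem:counter}).

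Such failures are familiar. CBF-based programs can create undesired equilibria \cite{Reis}, and topology rules out global asymptotic stability by continuous static or dynamic feedback \cite{KR,BK}. Continuous designs therefore usually aim at almost global convergence. For unknown potentials, such designs rely on conditions on the shape or curvature of the obstacles \cite{PKR,Angelico,SB}. Noise offers another way around the obstruction \cite{Elam}.

The other common approach is to switch. Hybrid controllers are available for source seeking \cite{Poveda}, for nonconvex obstacles with a known target \cite{Sawant}, and for unicycles among several discs \cite{ZBP}. The Bug1 algorithm \cite{LS} reaches a known target along a path whose length is linear in the initial distance and the obstacle perimeters, and \cite{TL} adapts bug algorithms to intensity measurements. On the topological side, Cohen, Farber and Weinberger \cite{CFW} show that a motion planner for one point among $q$ point obstacles with variable positions in the plane needs $q+1$ continuous rules. This is the closest antecedent of our lower bound, but it counts rules and does not bound length. We know of no earlier result that determines the worst-case travel of continuous controllers.

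Our contributions are as follows.
\begin{enumerate}
\item We give one locally Lipschitz dynamic controller for which P1--P3 hold from every pose that is safely connected to the source. The obstacles are arbitrary, the inputs are bounded, and no obstacle bearing is measured. The field need only satisfy Assumption~\ref{ass:J}.
\item For the strongly concave fields and the clearance $\rho$ to which it is tuned, the same controller travels $O(q(D+q\rho))$ in total (Theorem~\ref{thm:main}). Here $D$ bounds the initial distance and $q$ counts the discs of radius $\rho$ needed to cover the boundary of the safe set. Neither is known to the controller. A corresponding bound holds for the first arrival time near the source.
\item This order is optimal among all continuous controllers, provided that $\rho$ exceeds the safety margin and $D\ge4\rho$ (Theorem~\ref{thm:lower}). For a family of $q$ discs whose positions are given to the controller, the optimal worst-case travel is $(2q+1)D+O(q^2\rho)$.
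\end{enumerate}
The controller has a prescribed initial state and relies on exact measurements and exact integration. We claim no robustness to noise.

The design borrows several ideas. Combining a guide curve with boundary exploration goes back to \cite{LS}. Running a discrete algorithm in a differential equation is in the spirit of \cite{Branicky}, and erasing data by undoing a computation is due to Bennett \cite{Bennett}. That a continuous device cannot always decide in bounded time is Buridan's principle \cite{Lamport}. We deal with it by retracing every undecided run and retrying with another threshold. The main work is to ensure that only $O(q)$ thresholds can fail, however distant the source is.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:design} contains the controller and its analysis, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:conclusion} the conclusion.

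\section{Problem Formulation and Preliminaries}\label{sec:problem}
{\bf Notations.} We write $[r]_+=\max\{r,0\}$, $\sat r=\max\{-1,\min\{1,r\}\}$ and $o(\theta)=(\cos\theta,\sin\theta)$. The rotation by $\theta$ is $R(\theta)$. The controller has three design parameters, $\rho>0$ and $0<\mu\le\Lambda$, and we put $\kappa=\Lambda/\mu$. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on $\kappa$.

\subsection{Problem Formulation}
The robot has position $p=(x,y)$, heading $\theta$ and dynamics
\begin{equation}\label{eq:uni}
\dot p=v\,o(\theta),\qquad \dot\theta=\omega,\qquad v\ge0 .
\end{equation}
It may turn on the spot. The obstacles form an arbitrary nonempty set $\mathcal O\subset\R^2$. Given a margin $\ds\ge0$, let
\[
h(p)=\dist(p,\mathcal O)-\ds,\qquad \Omega=\{p:h(p)>0\}.
\]
The function $h$ is $1$-Lipschitz, and $\Omega$ is the safe set.

\begin{assumption}\label{ass:J}
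The field $J:\R^2\to\R$ has a locally Lipschitz gradient, each set $\{J\ge J(p)\}$ is compact, and the source $p^*=(x^*,y^*)$ is the only critical point of $J$.
\end{assumption}
\begin{assumption}\label{ass:reach}
The points $p(0)$ and $p^*$ lie in the same connected component of $\Omega$.
\end{assumption}

Assumption~\ref{ass:J} makes $p^*$ the unique maximizer, with value $J^*$. It holds for the strictly concave, radially unbounded fields of \cite{LJ} when they are $C^2$. Assumption~\ref{ass:reach} is necessary for safe convergence to a source in $\Omega$. The robot measures only the gradient in its own frame and a truncated clearance:
\begin{equation}\label{eq:meas}
g=(g_1,g_2)=R(\theta)^\top\nabla J(p),\quad \eta=\min\{h(p),\rho\}.
\end{equation}

\begin{definition}\label{def:class}
Let $D>0$ and let $q\ge1$ be an integer. An instance, that is, a field, an obstacle set and an initial pose, belongs to $\mathcal E(D,q)$ if
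\begin{enumerate}
\item $J$ is $\mu$-strongly concave and $\nabla J$ is $\Lambda$-Lipschitz;
\item $\|p(0)-p^*\|\le D$;
\item $h\ge\rho$ along some path from $p(0)$ to $p^*$;
\item $\partial\Omega$ is covered by $q$ closed discs of radius $\rho$.
\end{enumerate}
\end{definition}

These instances satisfy both assumptions. If each obstacle, with its margin, fits in a disc of radius $\rho$, then $q$ can be the number of obstacles. If $\partial\Omega$ consists of $j$ closed curves of total length $P$, any $q\ge j+P/\rho$ will do. Condition 1) gives the standard inequalities
\begin{equation}\label{eq:sc}
\begin{gathered}
\tfrac\mu2\|p-p^*\|^2\le J^*-J(p)\le\tfrac1{2\mu}\|\nabla J(p)\|^2,\\
\mu\|p-p^*\|\le\|\nabla J(p)\|\le\Lambda\|p-p^*\|.
\end{gathered}
\end{equation}

\emph{Source seeking problem with optimal travel:} Find a locally Lipschitz controller, driven by \eqref{eq:meas}, such that $p(t)\in\Omega$ for all $t\ge0$ and $p(t)\to p^*$ under Assumptions~\ref{ass:J} and~\ref{ass:reach}, and such that the worst case of $\int_0^\infty v\,dt$ over $\mathcal E(D,q)$ has the least possible order.

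\subsection{Source-seeking Control with Unicycle Robot}
We first explain why the controller of \cite{LJ} has to be changed.

\begin{remark}\label{rem:counter}
Take $J=-\|p\|^2$ and one disc centred on the positive $x$-axis. Start the robot on this axis behind the disc, facing the source. Its heading is parallel both to the gradient and to the obstacle bearing. The reference angular velocity \cite[Eq.~(8)]{LJ} and the coefficient of $\omega$ in the barrier constraint \cite[Eq.~(15)]{LJ} then vanish, so the QP returns $\omega=0$. The robot stays on the axis and cannot reach the source without crossing the disc.
\end{remark}

For the final approach we turn at a constant rate and modulate the speed, an arrangement also used in \cite{Zhang,ZBP}:
\begin{equation}\label{eq:home}
v=\min\{\rho,[g_1]_+/(2\Lambda)\},\qquad \omega=8 .
\end{equation}

\begin{proposition}\label{prop:home}
Under Assumption~\ref{ass:J}, along each solution of \eqref{eq:uni} and \eqref{eq:home}, $J$ is nondecreasing and $p\to p^*$. For the field and obstacles of an instance in $\mathcal E(D,q)$, a solution that starts where $\|\nabla J\|<\mu\rho/2$ stays within $\rho/2$ of $p^*$, satisfies $v\le\eta$, and has length at most $C\rho$.
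\end{proposition}
\begin{IEEEproof}
We have $\dot J=vg_1\ge0$, with equality only if $g_1\le0$ and $v=0$. On a solution with $\dot J\equiv0$, the position is constant and $g_1\le0$ for every heading, so $\nabla J=0$. LaSalle's principle, with $\theta$ taken modulo $2\pi$, gives the first claim.

In the second case \eqref{eq:sc} gives $J^*-J<\mu\rho^2/8$, and hence $\|p-p^*\|<\rho/2$, at all times. Since $h(p^*)\ge\rho$, we get $v\le\|p-p^*\|/2<\rho/4<\eta$. If $p\not\equiv p^*$, then $p$ never equals $p^*$, by uniqueness. Let $\alpha$ be the angle from $\nabla J$ to the heading. The gradient turns at a rate of at most $\Lambda v/\|\nabla J\|\le1/2$, so $7.5\le\dot\alpha\le8.5$ almost everywhere. The integral of $[\cos\alpha]_+^2$ over any unit time interval is therefore at least $(\pi/2)/8.5>1/6$. By \eqref{eq:sc},
\[
\dot J=\tfrac1{2\Lambda}\|\nabla J\|^2[\cos\alpha]_+^2\ge\tfrac1\kappa(J^*-J)[\cos\alpha]_+^2 .
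\]
Thus $\|p(t)-p^*\|\le(\rho/2)\exp(-\lfloor t\rfloor/(12\kappa))$. Integrating $v\le\|p-p^*\|/2$ bounds the length.
\end{IEEEproof}

\section{Control Design and Analysis}\label{sec:design}
We first describe switching strategies, called programs. We then build a Lipschitz controller that tries a sequence of programs, and finally choose the programs. The measurements do not depend on the global frame, so we use coordinates in which $p(0)=0$ and $\theta(0)=0$.

\subsection{Barrier Constraint and Programs}
A reference speed $v_r\ge0$ is filtered by the QP
\begin{equation}\label{eq:qp}
\bar v=\mathop{\mathrm{argmin}}_{0\le v\le\eta}\tfrac12(v-v_r)^2=\min\{v_r,\eta\}.
\end{equation}
Its constraint implies the CBF inequality $\dot h\ge-h$ almost everywhere, whatever the shape of the obstacles. We call the filter \emph{inactive} when $\bar v=v_r$.

Programs use five real registers: a heading $\psi$, an odometer $z$ for the ordinate, a displacement $d$, a test value $e$ and an alarm $w$. All are initially zero.

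\begin{definition}\label{def:prog}
An \emph{instruction} is a tuple $(v_r,\omega_r,f_d,f_e,f_w)$ of locally Lipschitz functions of $(g,\eta,z,d)$, where $0\le v_r\le\rho$, $|\omega_r|\le8$, $f_w\ge0$, and $f_d$ does not depend on $d$. It is executed by following
\begin{equation}\label{eq:instr}
\begin{aligned}
p'&=\bar v\,o(\psi),&\psi'&=\omega_r,&z'&=\bar v\sin\psi,\\
d'&=f_d,&e'&=f_e,&w'&=f_w+(v_r-\bar v)/\rho
\end{aligned}
\end{equation}
for unit time, with $g=R(\psi)^\top\nabla J(p)$. A \emph{program} assigns an instruction to each finite list of integers. Its \emph{ideal run} with threshold $\lambda\in(0,1)$ starts with the empty list and repeats two steps forever: execute the instruction assigned to the list, then append $\lceil e-\lambda\rceil$ to the list. We call these values of $e$ the \emph{recorded values}.
\end{definition}

Solutions of \eqref{eq:instr} stay in $\Omega$ and do not blow up, and $z=y$ along a run. We use the following instructions, in which omitted entries are zero:
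\begin{itemize}
\item \ins{turn}: $\omega_r$ is a constant in $[-\pi,\pi]$;
\item \ins{drive}: $v_r$ is a constant in $[0,\rho]$, or $\min\{\rho,[\pm d]_+\}$;
\item \ins{scan}: $v_r=2H$ and $f_d=H\sat(g_1/(\mu\ell))$;
\item $\ins{offset}(j)$, for $j\in\Z$: $f_d=j\ell-z$;
\item $\ins{load}(S)$, for a score $S(g,\eta,z)$: $f_e=S$;
\item \ins{home}: $(v_r,\omega_r)$ is given by \eqref{eq:home};
\item \ins{abort}: $f_w=1$.
\end{itemize}
Here
\begin{equation}\label{eq:ell}
\ell=\rho/(100\kappa^2),\qquad H=5\kappa\ell .
\end{equation}
To \emph{read} $S$ is to execute $\ins{load}(S)$ and then $\ins{load}(-S)$. This gives the program the integer $\lceil S-\lambda\rceil$ and restores $e=0$. The integer differs from $S$ by less than one.

\subsection{Executing Programs by Lipschitz Feedback}
Let $\mathcal P_0,\mathcal P_1,\dots$ be programs. The intervals
\[
I_k=\Big(\frac1{k+2},\frac1{k+1}\Big),\qquad k=0,1,\dots,
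\]
are disjoint. Let $\lambda_k$ and $\delta_k$ be the midpoint and the half-length of $I_k$. By \emph{run $k$} we mean the ideal run of $\mathcal P_k$ with threshold $\lambda_k$. It is \emph{clean} if $w\equiv0$ along it and no recorded value lies in $I_k+\Z$. An integer lies in none of the sets $I_k+\Z$, and any other number lies in at most one.

Fix a bijection $\iota:\Z\to\{0,1,\dots\}$. Let $Q_k(e)=\iota(\lceil e-\lambda_k\rceil)$ when $\dist(e,\lambda_k+\Z)\ge\delta_k/2$, and interpolate linearly across the remaining intervals. Let
\[
W_k(e)=\big[2-2\dist(e,\lambda_k+\Z)/\delta_k\big]_+ .
\]
Then $W_k>0$ exactly on $I_k+\Z$, and $W_k\ge1$ wherever $Q_k$ was interpolated.

A sixth register $m$ stores a list $(n_1,\dots,n_{i-1})$ as $m=\log\prod_{j<i}\pi_j^{\iota(n_j)}$, where $\pi_j$ is the $j$th prime. For given $k$ and $i$, and each integer $N\ge1$, attach to $m=\log N$ the instruction that $\mathcal P_k$ assigns to the list of length $i-1$ encoded by $N$. Attach the zero instruction if there is no such list. Interpolate linearly in $m$ between these points, and extend as a constant to $m<0$.

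Put $\zeta=(\psi,z,d,e,w,m)$. We define a speed $V$ and a vector $\Phi$ of rates for $\zeta$, as functions of $(k,\sigma,g,\eta,\zeta)$. Both vanish for $\sigma\le1$. For $i=1,2,\dots$, they equal $2\sin^2(\pi\sigma)$ times the following quantities:
\begin{itemize}
\item on $[3i-2,3i-1]$, the speed $\bar v$ and the rates \eqref{eq:instr} of the instruction attached to $m$, with $m'=0$;
\item on $[3i-1,3i]$, the rates $m'=Q_k(e)\log\pi_i$ and $w'=W_k(e)$, the speed and all other rates being zero;
\item on $[3i,3i+1]$, zero.
\end{itemize}
Interpolate linearly between integers $k$, and extend as a constant to $k<0$. The factor $2\sin^2(\pi\sigma)$ vanishes at the ends of each interval and has integral one over it. In particular, $V$ and $\Phi$ are locally Lipschitz.

Let $B(r)=\frac12\big(1-\sin(\frac\pi2\sat r)\big)$, which is $C^1$ with a Lipschitz derivative and $|B'|\le\pi/4$. The controller has the state $(\tau,\nu,k,\zeta)\in\R^9$, with initial value $(1,2,0,0)$. With $\chi=\pi B(\tau)+\pi B(\nu)$, it is given by
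\begin{equation}\label{eq:ctrl}
\begin{aligned}
\dot\tau&=\nu-\sat\nu,&\dot\nu&=-\sat(\tau)\sat(w),\\
\dot k&=|B'(\tau)\dot\tau|,&\dot\zeta&=\sat(\tau)\,\dot\tau\,\Phi,\\
v&=|\dot\tau|\,V,&\omega&=\dot\psi+\dot\chi,
\end{aligned}
\end{equation}
where $V$ and $\Phi$ are evaluated at $(k,|\tau|,R(\chi)g,\eta,\zeta)$. Dotted symbols on the right abbreviate the expressions that \eqref{eq:ctrl} gives for them. The variable $|\tau|$ is a clock, which any positive alarm eventually reverses. The angle $\chi$ turns the robot around, so that it retraces its path while driving forward.

\begin{proposition}\label{prop:exec}
For $p(0)\in\Omega$ and locally Lipschitz $\nabla J$, the closed loop \eqref{eq:uni}, \eqref{eq:ctrl} has a unique solution on $[0,\infty)$, and $|\dot\tau|\le1$. The solution consists of attempts $k=0,1,\dots$, separated by stops of duration $2$, with the following properties.
\begin{enumerate}
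\item[(a)] If run $k$ is clean, the position follows the whole run, and attempt $k$ never ends.
\item[(b)] Otherwise, the position follows an initial part of run $k$ and retraces it to $p(0)$ in finite time.
\item[(c)] For each $i\ge1$, within time $24i$ of its start, either the attempt has ended, or the robot has executed the first $i$ instructions of run $k$ and none of them is \ins{abort}.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The closed loop is locally Lipschitz, so it suffices to describe one solution. We have $\theta=\psi+\chi$, whence $R(\chi)g=R(\psi)^\top\nabla J(p)$. Put $\sigma=|\tau|$. When $v\ne0$, both $|\tau|$ and $|\nu|$ exceed one, so $o(\theta)=\operatorname{sgn}(\tau\nu)o(\psi)$. While $\sigma\ge1$, the counter $k$ is constant and
\[
\dot p=\dot\sigma\,V o(\psi),\qquad\dot\zeta=\dot\sigma\,\Phi .
\]
Suppose that attempt $k$ starts with $\sigma=1$, $\nu=2\tau$ and $(p,\zeta)=0$, as attempt $0$ does. Then $(p,\zeta)(t)=\Xi_k(\sigma(t))$, where $\Xi_k$ solves $d\Xi_k/d\sigma=(Vo(\psi),\Phi)$ with $\Xi_k(1)=0$. This holds in whichever direction $\sigma$ moves.

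By induction on $i$, the curve $\Xi_k$ reproduces run $k$, with the amounts $W_k(e)$ added to $w$, until a recorded value falls where $Q_k$ was interpolated. If this first happens after instruction $i$, then $w\ge1$ on $[3i,3i+1]$, where $\Xi_k$ is constant. In that case we continue $\Xi_k$ as a constant; we check below that $\sigma$ never reaches $3i+1$. The $w$-component $w_k(\sigma)$ of $\Xi_k$ is nondecreasing. It vanishes identically if and only if run $k$ is clean.

With $\bar\nu=\operatorname{sgn}(\tau)\nu$, and time counted from the start of the attempt, the clock satisfies
\begin{equation}\label{eq:clock}
\dot\sigma=\bar\nu-\sat\bar\nu,\qquad\dot{\bar\nu}=-\sat w_k(\sigma),
\end{equation}
from $(\sigma,\bar\nu)=(1,2)$. If $w_k\equiv0$, then $\sigma=1+t$, which proves (a).

Otherwise $\sigma$ advances at unit speed until $w_k$ becomes positive. Shortly afterwards the rate of decrease of $\bar\nu$ is bounded away from zero, so $\bar\nu$ reaches $1$ at a finite time $T$. Put $\bar\sigma=\sigma(T)$. On $[0,T]$ the function $\bar\nu$ is concave. Hence $\dot\sigma\ge1-t/T$, $\sigma(t)-1\ge t/2$ and $|\dot{\bar\nu}(T)|\ge1/T$. Next, $\sigma$ rests at $\bar\sigma$, and $\bar\nu$ reaches $0$ at a time $T_0\le2T$. System \eqref{eq:clock} is invariant under $(t,\bar\nu)\mapsto(2T_0-t,-\bar\nu)$. It therefore arrives at $(1,-2)$ at time $2T_0\le8(\bar\sigma-1)$, and then $(p,\zeta)=0$.

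If $w_k(\sigma_1)\ge1$, then $\bar\nu$ falls at unit rate once $\sigma\ge\sigma_1$. Thus
\begin{equation}\label{eq:stop}
w_k(\sigma_1)\ge1\quad\Longrightarrow\quad\bar\sigma\le\sigma_1+\tfrac12 .
\end{equation}
So the clock stops before an interpolated value of $Q_k$ can select an instruction. This is the check promised above, and (b) follows.

After the attempt $w=0$, so $\tau$ crosses $[-1,1]$ at unit speed with $p$ and $\zeta$ at rest. Meanwhile $k$ grows by $\int|B'|=1$. The next attempt therefore starts as supposed. These stops also show that the attempts cannot accumulate in finite time.

For (c), if $\bar\sigma\le3i$, the attempt lasts less than $24i$. Otherwise, or if the run is clean, $\sigma$ reaches $3i$ within time $6i$. An \ins{abort} among the first $i$ instructions would give $w_k(3i-1)\ge1$, contrary to \eqref{eq:stop}.
\end{IEEEproof}

\subsection{A Search with Few Ambiguous Tests}
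By Proposition~\ref{prop:exec}, we need a program whose runs, taken over all thresholds, record few noninteger values. A search confined to a lattice would round a measurement at each step towards the source. We therefore cross open space along a ridge of $J$, which can be followed without rounding.

For a field as in Definition~\ref{def:class}, let $Y(x)$ maximize $J(x,\cdot)$. Then $Y(x^*)=y^*$, $\partial_yJ(x,y)$ has the sign of $Y(x)-y$, and
\begin{equation}\label{eq:ridge}
\mu|y-Y(x)|\le|\partial_yJ(x,y)| .
\end{equation}
As $\partial_yJ$ is $\Lambda$-Lipschitz and vanishes on the graph of $Y$, it follows that $Y$ is $\kappa$-Lipschitz. Put $\varphi=\sat(\partial_yJ/(\mu\ell))$ and
\[
\hat Y(x)=Y(x)+\frac12\int_{Y(x)-\ell}^{Y(x)+\ell}\varphi(x,s)\,ds .
\]
Then $|\hat Y-Y|\le\ell/2$. By \eqref{eq:ridge}, $\varphi=1$ below the interval of integration and $\varphi=-1$ above it. Hence, whenever $|y-Y(x)|\le H-\ell$,
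\begin{equation}\label{eq:scan}
\frac12\int_{y-H}^{y+H}\varphi(x,s)\,ds=\hat Y(x)-y .
\end{equation}
The left side is the amount that an upward \ins{scan} from $(x,y-H)$ adds to $d$ when the filter is inactive. One scan thus locates $\hat Y(x)$ exactly, regardless of earlier decisions.

\emph{Vertices and hops.} Column $i\in\Z$ contains the \emph{lattice vertices} $(i\ell,j\ell)$, $j\in\Z$, and the \emph{ridge vertex} $r_i=(i\ell,\hat Y(i\ell))$. The program knows a vertex by its type and its indices. Suppose that the robot is at ordinate $y$, in the column of a vertex $u$ or in an adjacent one. To \emph{measure} $u$ is to add the ordinate of $u$ minus $y$ to $d$. For a lattice vertex this is $\ins{offset}(j)$. For $r_i$, the robot drives horizontally to column $i$, drives down by $H$, scans upward, drives down by $H$, and drives horizontally back. Turns are inserted as needed.

A \emph{hop} from $u$ to $u'$ starts with $d=0$ and has four steps:
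\begin{enumerate}
\item measure $u'$;
\item drive horizontally to the column of $u'$, then up by $\min\{\rho,[d]_+\}$ and down by $\min\{\rho,[-d]_+\}$;
\item measure $u$, which restores $d=0$;
\item turn to the initial heading.
\end{enumerate}
Step 3 replaces a reset of $d$, which a Lipschitz flow could not perform.

\emph{Tests.} Each test below reads the score that is $1$ on the ``yes'' range, $0$ on the ``no'' range, and affine in between. The answer is yes if the integer obtained is $1$, and we then say that the vertex is safe, wide, and so on. Between the two ranges, the answer depends on $\lambda$.
\begin{center}
\begin{tabular}{llll}
\hline
test & quantity & yes & no\\\hline
safe & $\eta$ & $\ge3\ell$ & $\le2\ell$\\
wide & $\eta$ & $\ge\rho/2$ & $\le\rho/4$\\
near & $\eta$ & $\le3\rho/4$ & $\ge\rho$\\
level & $|g_2|$ & $\le2\Lambda\ell$ & $\ge3\Lambda\ell$\\
goal & $\|g\|$ & $\le\mu\rho/4$ & $\ge\mu\rho/2$\\\hline
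\end{tabular}
\end{center}
At a vertex the robot has its initial heading, so $g=\nabla J$.

\emph{The search.} First read $\|g\|/(\mu\ell)$ at the origin, and let $n$ be the result plus $4$. Put $\mathcal A=\{(0,j\ell):j\in\Z,\ |j|\le n\}$. Then perform a depth-first search from the origin in the directed graph with the following edges:
\begin{itemize}
\item[E1.] from a safe lattice vertex that is near or lies in $\mathcal A$, to its four lattice neighbours;
\item[E2.] from a wide and level lattice vertex in column $i$, to $r_i$;
\item[E3.] from a wide $r_i$ with $|i|\le n$, to $r_{i-1}$ and $r_{i+1}$;
\item[E4.] from a wide $r_i$ that is near or has $i=0$, to $(i\ell,j\ell)$, where $j$ is obtained by reading $z/\ell$ at $r_i$.
\end{itemize}
The level test is made only at lattice vertices, and $z/\ell$ is read only where E4 applies. The other tests are made at every visited vertex. The robot hops along edges to unvisited vertices and backtracks by the opposite hop. The search stops at the first goal vertex. It uses a bounded number of instructions per visited vertex.

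\begin{proposition}\label{prop:search}
Fix an instance in $\mathcal E(D,q)$. For every $\lambda\in(0,1)$, the search has $1\le n\le\kappa D/\ell+5$, keeps the filter inactive, and finds a goal vertex after visiting at most $C(n+q)$ vertices. Moreover, there is a set of at most $Cq$ numbers, independent of $\lambda$, that contains every noninteger recorded value.
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:sc} and \eqref{eq:ridge}, both $|x^*|$ and $|Y(0)|$ are at most $\|\nabla J(0)\|/\mu\le\kappa D$. Hence
\begin{equation}\label{eq:n}
\max\{|x^*|,|Y(0)|\}+3\ell\le n\ell\le\kappa D+5\ell .
\end{equation}

\emph{Step 1: all hops are exact.} Along an edge E1 we have $\eta>\ell\ge v_r$. Consider an edge E2, E3 or E4 from $u$. Each ridge vertex $r_i$ on it is measured from an ordinate within $3\kappa\ell\le H-\ell$ of $Y(i\ell)$. For E2 this follows from \eqref{eq:ridge} and the level test. For E3 the distance is at most $\kappa\ell+\ell/2$, and for E4 at most $3\ell/2$. So \eqref{eq:scan} applies. The edge has length at most $4\kappa\ell$, and the hop, in either direction, stays within $4\kappa\ell+\ell+H\le\rho/10$ of $u$. As $u$ is wide, $\eta>\rho/4-\rho/10>2H\ge v_r$ throughout. Thus the filter is inactive, and each hop ends at the intended vertex with $d=0$.

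\emph{Step 2: counting.} A point with $0<h<\rho$ is within $\rho$ of $\partial\Omega$, so it lies in one of $q$ discs of radius $2\rho$. Hence $O(q)$ vertices, of either type, have $0<h<\rho$. A visited lattice vertex outside columns $-1,0,1$ is entered by E1 or E4 from such a vertex, and is within $\ell$ of it. It therefore belongs to a set $\mathcal Z$ of $O(q)$ vertices that does not depend on $\lambda$. In the three central columns, $O(n+q)$ lattice vertices are visited. A visited ridge vertex has $|i|\le n+1$ or shares its column with a visited lattice vertex. This gives the bound $C(n+q)$.

Each score depends only on the vertex where it is read. The scores safe, wide and near are integers unless $h<\rho$. The score $z/\ell$ is read only where $h<\rho$ or at $r_0$. The goal score is an integer except at the $O(1)$ vertices within $\rho/2$ of $p^*$. A noninteger level score is read only in $\mathcal Z$, or at the $O(1)$ lattice vertices of the central columns with $|y-Y(x)|<3\kappa\ell$. With the initial reading, there are $O(q)$ possible noninteger values.

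\emph{Step 3: a lattice path.} The lattice squares that meet a given continuous path have a connected edge graph, all of whose vertices are within $2\ell$ of the path. Let $u^*$ be a corner of a square containing $p^*$. Let $\mathcal T$ be the set of lattice vertices within $2\ell$ of the graph of $Y$ between $x=0$ and $x=x^*$. By \eqref{eq:n}, there is a lattice path $\Gamma_1$ from the origin to $u^*$ with vertices in $\mathcal A\cup\mathcal T$. It may cross obstacles. By condition 3) of Definition~\ref{def:class}, there is another, $\Gamma_2$, whose vertices have $h\ge\rho-2\ell\ge3\ell$.

We now use a parity argument of the kind found in \cite{Timar}. Add edge sets modulo $2$. All degrees in $\Gamma_1+\Gamma_2$ are even, so it is the boundary $\partial\Sigma$ of a finite set $\Sigma$ of squares. Let $\Sigma_0$ consist of those squares of $\Sigma$ whose four corners have $h\ge3\ell$. Then
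\[
\Gamma_2+\partial\Sigma_0=\Gamma_1+\partial(\Sigma\setminus\Sigma_0).
\]
This edge set has the same vertices of odd degree as $\Gamma_2$, so it contains a path $\Gamma$ from the origin to $u^*$, which is trivial if $u^*=0$. By the left side, every vertex of $\Gamma$ has $h\ge3\ell$. By the right side, every vertex of $\Gamma$ lies in $\mathcal A\cup\mathcal T$ or has $h<5\ell$.

\emph{Step 4: a goal vertex is reachable.} Write $r(u)$ for the ridge vertex in the column of $u$. If $u\in\mathcal T$, then $|\partial_yJ(u)|\le2\Lambda\ell$, so $u$ is level and $\|u-r(u)\|\le3\kappa\ell$. Its column satisfies $|i|\le n$ by \eqref{eq:n}. Also, $\|r_i-r_{i+1}\|\le3\kappa\ell$ for all $i$.

Call a vertex of $\Gamma$ \emph{anchored} if it lies in $\mathcal A$ or has $h\le2\rho/3$. The other vertices of $\Gamma$ are wide and lie in $\mathcal T$. We show by induction along $\Gamma$ that $u$ is reachable in the directed graph if it is anchored, and that $r(u)$ is reachable otherwise. The origin is anchored and reachable. Let $u'$ follow $u$.

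\emph{Case 1: $u$ is anchored.} Then E1 leads to $u'$. If $u'$ is not anchored, E2 leads on to $r(u')$.

\emph{Case 2: $u$ is not anchored.} The points $r(u)$ and $r(u')$, and all points within $\ell$ of $r(u')$, are within $8\kappa\ell<\rho/12$ of both $u$ and $u'$. As $h(u)>2\rho/3$, both ridge vertices are wide. So $r(u')$ equals $r(u)$ or is reached from it by E3. This suffices unless $u'$ is anchored. In that case $r(u')$ is near or lies in column $0$, and E4 leads to a lattice vertex $u''$ within $\ell$ of $r(u')$. The lattice vertices on the vertical segment from $u''$ to $u'$ are also within $\rho/12$ of $u$ and $u'$, so they are safe. If $h(u')\le2\rho/3$, they are all near. If $u'\in\mathcal A$, they all lie in $\mathcal A$, by \eqref{eq:n}. Hence edges E1 lead from $u''$ to $u'$.

It follows that $u^*$ or $r(u^*)$ is reachable. Both are within $5\kappa\ell$ of $p^*$, where $\|\nabla J\|\le5\kappa\Lambda\ell=\mu\rho/20$. Both are therefore goal vertices.
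\end{IEEEproof}

\subsection{Closed-loop Properties}
For odd $k$, the program $\mathcal P_k$ performs the search, but visits at most $kn$ vertices. If it finds a goal vertex, it repeats \ins{home} forever. Otherwise it repeats \ins{abort}. This is a rule on lists of integers, so it is defined in every environment, whether or not the hops are exact there.

The even programs handle instances to which the parameters are not suited. List all polygonal paths that start at the origin and have rational vertices and edges of length at most $\rho$. By inserting copies of the trivial path, arrange that path number $j\ge0$ has at most $j$ edges. The program $\mathcal P_{2j}$ turns and drives along path $j$, and then makes the goal test. It repeats \ins{home} if the answer is yes, and \ins{abort} otherwise.

\begin{theorem}\label{thm:main}
Consider the unicycle \eqref{eq:uni} with the measurements \eqref{eq:meas} and the controller \eqref{eq:ctrl}, built from these programs and started at $(1,2,0,0)$. Let $\mathcal O$ be arbitrary, let $p(0)\in\Omega$, and let Assumption~\ref{ass:J} hold. Then, for every initial heading:
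\begin{description}
\item[{\bf P1}.] The controller is locally Lipschitz in its state and its measurements. The closed loop has a unique solution on $[0,\infty)$, with $0\le v\le2\rho$ and $|\omega|\le21$.
\item[{\bf P2}.] The robot stays in $\Omega$, with $h(p(t))\ge h(p(0))\exp(-2t)$.
\item[{\bf P3}.] Under Assumption~\ref{ass:reach}, $p(t)\to p^*$. Moreover, $\sup_t\|p(t)-p^*\|\to0$ as $p(0)\to p^*$.
\item[{\bf P4}.] For all $D$ and $q$, and every instance in $\mathcal E(D,q)$,
\[
\int_0^\infty v(t)\,dt\le Cq(D+q\rho),
\]
and the robot comes within distance $\rho$ of $p^*$ by time $Cq(D/\rho+q)$. The constant $C$ depends only on $\kappa$.
\end{description}
\end{theorem}
\begin{IEEEproof}
We begin with {\bf P1} and {\bf P2}. The controller is locally Lipschitz by construction. Proposition~\ref{prop:exec} gives the solution and $|\dot\tau|\le1$. Hence $0\le v\le2\eta$, $|\dot\psi|\le16$ and $|\dot\chi|\le\pi^2/2<5$. Since $h$ is $1$-Lipschitz, $\dot h\ge-v\ge-2h$ almost everywhere.

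For {\bf P3}, note that each run eventually repeats either \ins{home} or \ins{abort}. A clean run must repeat \ins{home} with an inactive filter, so it converges to $p^*$ by Proposition~\ref{prop:home}. By Proposition~\ref{prop:exec}, it remains to find one clean run.

The sets $U_\varepsilon=\{J\ge J^*-\varepsilon\}$ are neighbourhoods of $p^*$ that shrink to it as $\varepsilon\to0$. Fix $\varepsilon$ so that $\|\nabla J\|\le\min\{\mu\rho/4,2\Lambda h\}$ on $U_\varepsilon$. On this set the goal score is $1$, and \ins{home} keeps the robot in the set with an inactive filter. By Assumption~\ref{ass:reach}, some path from the origin to $p^*$ has $h\ge2\delta$, with $0<\delta\le\rho$. Some listed polygon stays within $\delta$ of this path, has edges of length at most $\delta$, and ends in $U_\varepsilon$. Along it $v_r\le\delta\le\eta$, so the corresponding even run is clean. If $p(0)\in U_\varepsilon$, run $0$ is already clean, and $J(p(t))\ge J(p(0))$ for all $t$. This proves the second assertion of {\bf P3}.

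We turn to {\bf P4}. Since $n+q\le2qn$, Proposition~\ref{prop:search} shows that the limit of $kn$ vertices does not interrupt the search once $k\ge C_1q$, where $C_1$ depends only on $\kappa$. For such odd $k$, Propositions~\ref{prop:search} and~\ref{prop:home} give $w\equiv0$ along run $k$. Each of the $O(q)$ numbers in Proposition~\ref{prop:search} lies in at most one set $I_k+\Z$. Hence the first clean run has an index $K=O(q)$.

Every run $k\le K$ executes at most $N=O(D/\rho+q)$ instructions before its first \ins{home} or \ins{abort}. For odd $k$ this follows from Proposition~\ref{prop:search}, and for even $k$ the number is at most $k+2$. Each instruction moves the robot by at most $\rho$. The instruction \ins{home} begins only where $\|\nabla J\|<\mu\rho/2$, so by Proposition~\ref{prop:home} each of these runs has length at most $(N+C)\rho$. By Proposition~\ref{prop:exec}, the total travel is at most
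\[
(2K+1)(N+C)\rho=O\big(q(D+q\rho)\big).
\]
Finally, apply Proposition~\ref{prop:exec}(c) with $i=N+1$. Within time $24(N+1)$, each attempt has ended or has executed \ins{home}. In the latter case the robot has been within $\rho/2$ of $p^*$. Attempt $K$ never ends, so this happens by time $(K+1)(24N+26)$.
\end{IEEEproof}

\begin{remark}
Slowing down the whole closed loop by a constant factor meets any given positive bounds on $v$ and $|\omega|$, without changing the path.
\end{remark}
\begin{remark}
The theorem does not conflict with \cite{KR,BK}, because the convergence in P3 need not be uniform on compact sets. A loop of initial positions that winds around an obstacle does so at all later times. Accordingly, the robot may come close to the source and then retrace its path. The time in P4 is a first arrival time, whereas the travel bound covers the whole trajectory.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}
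By Propositions~\ref{prop:search} and~\ref{prop:home}, one ideal run of the search, followed by \ins{home}, is a switching controller with travel $O(D+q\rho)$. We now show that continuity forces the extra factor $q$ in P4.

We move some obstacles by a parameter $s$, keeping the field, the other obstacles and the initial pose fixed. A controller is called \emph{continuous} if, in such families, the position $p(s,t)$ is defined for all $t\ge0$ and is jointly continuous. By continuous dependence on parameters, this includes every forward complete differential equation controller whose closed loop is continuous in all variables and locally uniformly Lipschitz in the state, and whose initial state is continuous in $s$. It may be time-varying, have any dimension, drive backward, and know the pose, the source and $s$. The controller \eqref{eq:ctrl} is continuous in this sense.

We use the Poincar\'e--Miranda theorem \cite{Kulpa}: a continuous map $f:[-M,M]^j\to\R^j$ has a zero if, for each $i$, $f_i\le0$ on the face $s_i=-M$ and $f_i\ge0$ on the face $s_i=M$.

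\begin{proposition}\label{prop:top}
Let $j\ge1$, $a>0$ and $b>aj$. For $s\in\R^j$, put $c_i(s)=(ai,s_i)$, $i=1,\dots,j$. Let $p=(x,y):\R^j\times[0,\infty)\to\R^2$ be continuous, with $p(s,0)=0$ and $p(s,t)\ne c_i(s)$ for all $s,t,i$. Suppose that each path $p(s,\cdot)$ meets the line $x=b$, and let $L(s)$ be its length up to the first meeting. Then
\[
\sup_sL(s)\ge(2j+1)b-aj(j+1).
\]
\end{proposition}
\begin{IEEEproof}
We may assume that the supremum is finite. Fix $M$ larger than it, and fix $b'\in(aj,b)$. Let $\vartheta_i(s,t)$ be the continuous argument of $p(s,t)-c_i(s)$ with $\vartheta_i(s,0)\in(\pi/2,3\pi/2)$. Where $x(s,t)>b'$, there is a unique \emph{label} $\mathbf n(s,t)\in\Z^j$ with $|\vartheta_i-2\pi\mathbf n_i|<\pi/2$ for all $i$. It is locally constant. Along a path, its $i$th entry can change only if the path visits the half-plane $x\le ai$ in between.

For $\mathbf n\in\Z^j$, let $U_{\mathbf n}$ be the set of $s\in[-M,M]^j$ for which some $t$ satisfies
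\[
x(s,t)>b',\qquad\max_{t'\le t}x(s,t')<b,\qquad\mathbf n(s,t)=\mathbf n .
\]
These sets are relatively open and cover the cube. Before a path meets $x=b$, it has $|y|<M$. If $s_i=-M$, then $\vartheta_i$ stays in $(0,\pi)$ during that time, so $s\in U_{\mathbf n}$ forces $\mathbf n_i=0$. If $s_i=M$, then $\vartheta_i$ stays in $(\pi,2\pi)$, which forces $\mathbf n_i=1$.

Take a finite subcover and a subordinate partition of unity $\phi_{\mathbf n}$, and put $F(s)=\sum_{\mathbf n}\phi_{\mathbf n}(s)\,\mathbf n$. Then $F_i=0$ on the face $s_i=-M$ and $F_i=1$ on the face $s_i=M$. By the Poincar\'e--Miranda theorem, $F$ takes every value in $[0,1]^j$. The labels of the subcover span only finitely many proper affine subspaces, so some $F(s)$ lies in none of them. This $s$ belongs to $j+1$ sets $U_{\mathbf n}$ with affinely independent labels. Order these labels as $\mathbf n^0,\dots,\mathbf n^j$, according to times $t_0<\dots<t_j$ at which they occur before the path meets $x=b$.

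The matrix with rows $\mathbf n^l-\mathbf n^{l-1}$, $l=1,\dots,j$, is nonsingular. A nonzero term of its determinant gives a permutation $l\mapsto i_l$ such that entry $i_l$ of the label differs at $t_{l-1}$ and $t_l$. Between these times the path goes from $x>b'$ to $x\le ai_l$ and back. Therefore
\[
L(s)\ge b'+2\sum_{i=1}^j(b'-ai)=(2j+1)b'-aj(j+1).
\]
Letting $b'\to b$ completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Let $\ds<\rho$, $q\ge1$ and $D\ge4\rho$. Suppose that a continuous controller, on every instance in $\mathcal E(D,q)$, keeps the robot in $\Omega$ and brings it within distance $\rho$ of the source. Let $L^*$ be the supremum of the distance travelled until this first happens. Then
\[
L^*\ge c\,q(D+q\rho)
\]
for an absolute constant $c>0$. If $D\ge17q\rho$, then $q$ disjoint discs and an isotropic quadratic field already force
\begin{equation}\label{eq:sharp}
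L^*\ge(2q+1)(D-\rho)-8\rho q(q+1).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $J=-\frac\mu2\|p-p^*\|^2$, $p(0)=0$ and $a=8\rho$. For a compact set $A$, let $\mathcal O$ be its open $(\rho-\ds)$-neighbourhood. Then $h=\dist(\cdot,A)-\rho$ outside $\mathcal O$, and safe paths avoid $A$.

\emph{Case 1: $D\ge17q\rho$.} Let $p^*=(D,0)$ and $A=\{c_1(s),\dots,c_q(s)\}$. The closed discs of radius $2\rho$ about the $c_i$ are disjoint and contain neither $p(0)$ nor $p^*$. So the instance lies in $\mathcal E(D,q)$ for every $s$. Proposition~\ref{prop:top}, with $j=q$ and $b=D-\rho$, gives \eqref{eq:sharp}. As $b\ge8\rho(q+1)$, the right side is at least $(q+1)b\ge q(D+q\rho)/2$.

\emph{Case 2: $D<17q\rho$.} Now $q(D+q\rho)<18q^2\rho$, so it suffices to bound $L^*$ below by a multiple of $q^2\rho$. For $j\ge1$, put $b=8\rho(j+1)$ and $p^*=(-4\rho,0)$. Let $A$ consist of $c_1(s),\dots,c_j(s)$ and the left, upper and lower sides of the rectangle $[-2\rho,b]\times[-4\rho,4\rho]$. These sides have total length at most $44j\rho$. Hence $\partial\Omega$ is covered by $q_0j$ discs of radius $\rho$, for an absolute constant $q_0$.

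There is a path to $p^*$ that keeps distance $2\rho$ from $A$. It passes $c_i$ along $y=-2\rho$ if $s_i\ge0$, and along $y=2\rho$ otherwise, changing its ordinate only at odd multiples of $4\rho$. It then leaves the rectangle on the right, goes around all of $A$, and comes in along the negative $x$-axis.

If $q\ge q_0$, choose $j=\lfloor q/q_0\rfloor$. All these instances then lie in $\mathcal E(D,q)$. To get within $\rho$ of $p^*$, the robot must leave the rectangle, and so must meet $x=b$. Proposition~\ref{prop:top} gives
\[
L^*\ge(j+1)b=8\rho(j+1)^2\ge8\rho q^2/q_0^2 .
\]
If $q<q_0$, an instance with $\|p(0)-p^*\|=D$ and one distant disc gives $L^*\ge3\rho\ge3\rho q^2/q_0^2$.
\end{IEEEproof}

For robots with the speed limit $2\rho$, division by this limit shows that the time bound in P4 also has optimal order.

\begin{remark}
For the family in Case 1, the factor $2q+1$ is exact when $s$ is given to the controller. Let the scores depend on $s$, and use the following program for every $k$. For each $i$, test $s_i$, with yes for $s_i\ge2\rho$ and no for $s_i\le-2\rho$. Pass $c_i$ along $y=-4\rho$ after a yes, and along $y=4\rho$ after a no, changing the ordinate only at odd multiples of $4\rho$. Then return to the axis, drive to $p^*$ and rest. Each run has $h\ge\rho$ and length at most $D+8q\rho$, and at most $q$ runs are not clean. By Proposition~\ref{prop:exec}, the travel is at most $(2q+1)(D+8q\rho)$. The proof of \eqref{eq:sharp} uses only this family, so its optimal worst case is $(2q+1)D+O(q^2\rho)$.
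\end{remark}

\section{Conclusion}\label{sec:conclusion}
We gave a locally Lipschitz controller that steers a unicycle safely to the source whenever Assumptions~\ref{ass:J} and~\ref{ass:reach} hold. For a fixed condition number, $\ds<\rho$ and $D\ge4\rho$, the optimal worst-case travel of continuous controllers on $\mathcal E(D,q)$ has order $q(D+q\rho)$. Our controller attains it without knowing $D$ or $q$, and switching saves a factor of order $q$. The controller stores its history in one real number and retraces its path exactly, so it establishes what is achievable and is not intended for direct implementation. The optimal dependence on the condition number and the effect of measurement noise remain open.

\end{document}
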